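\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic,natbib,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Conv}{Conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Online Inverse Linear Programming without a Margin]{Online Inverse Linear Programming without a Margin: Optimal Mistake Bounds for a Fixed Constraint Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

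\begin{abstract}
In online inverse optimization, a learner repeatedly posts a weight and is then shown the action of an agent who optimizes a hidden one.
For integer programs with a fixed constraint matrix and a changing right-hand side, the known bound on the number of mistakes rests on a margin, is exponential in the dimension, and grows with the entries of the matrix.
We show that for linear programs with $d$ variables and $N\ge 4d$ constraints, where no margin exists, the minimax number of mistakes of a deterministic learner is $\Theta(d^3\log(N/d))$.
The upper bound holds for every real matrix, allows ties, and grows by the optimal $\Theta(d)$ per corrupted observation.
Randomization against a fixed sequence lowers the value to $\Theta(d^2\log(N/d))$.
When the matrix is unknown as well, the value is $\Theta(Nd^2\log(N/d))$ if optimal values are observed, and infinite if they are not.
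For integer programs with entries at most $\Delta$ it is $\Theta(d^3\log(d\Delta))$, so there the size of the entries cannot be removed.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Inverse optimization looks for an objective function that explains the decisions of an optimizing agent.
Often the agent solves one model many times with new data: a grid operator dispatches the same network against changing demands, or a plant runs the same processes with changing supplies.
The constraint matrix is then fixed, and only the right-hand side moves.
In the online version \citep{barmann}, a learner posts a weight in each round, and the action that is optimal for this weight is compared with the agent's.
The regret of this problem is now understood. For weights and actions in the unit ball of $\R^d$ and long horizons, it is $\Theta(\sqrt d)$ \citep{sakaue,gupta,zhou}.

A regret bound does not limit how often the proposal is wrong, since wrong proposals can be arbitrarily cheap.
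\citet{kitaoka} bounds the number of mistakes by means of a witness, a weight that separates the correct action from all competitors by a uniform margin.
For integer programs $Ax\le b$, that paper shows that the margin can be bounded in terms of $A$ alone.
The resulting mistake bound is exponential in $d$ and grows with the entries of $A$.
It has no counterpart for continuous variables, where two vertices can be arbitrarily close.
This leaves two questions. How many mistakes does a fixed matrix really cost? Must the answer depend on the numbers in the matrix?

We answer both up to constant factors (Table~\ref{tab:main}).
\begin{itemize}
\item \textbf{A bound free of numerical data.}
For every real $N\times d$ matrix, a deterministic learner makes $O(d^3\log(N/d)+dC)$ mistakes on linear programs, where $C$ is the unknown number of corrupted observations.
It needs no margin, integrality or uniqueness.
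\item \textbf{A matching lower bound.}
Both terms are necessary.
The cubic term is $d$ times larger than the logarithm of the number of possible agent behaviors, so no counting argument can give it.
We obtain it by making the learner search for each parameter about $d$ times.
\item \textbf{Learning the whole program.}
Even if the real matrix and the objective are both unknown, optimal solutions can be predicted exactly in all but $\Theta(Nd^2\log(N/d))$ rounds, provided that optimal values are observed.
Without the values no finite bound exists, already for $d=2$.
\item \textbf{The price of integrality.}
For integer programs the optimal bound is $\Theta(d^3\log(d\Delta))$. For mixed-integer programs there is no finite bound.
\end{itemize}
The learners whose bounds are free of numerical data take exponential time as stated.
For a known integer matrix and exact observations, we also give an implementation in polynomial time with calls to an integer programming solver.
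The proofs are in the appendices.

\begin{table}[ht]
\centering
\caption{Number of mistakes for a fixed $N\times d$ matrix, $N\ge4d$.
Randomized learners face a sequence fixed in advance.
In the first row, $L$ bounds the distances between actions and $C_g$ is the largest entry in the Graver basis.
$\Delta$ bounds the entries of an integer matrix.
The rows below the line are results of this paper.}
\label{tab:main}
{\footnotesize
\begin{tabular}{llcc}
\toprule
Forward problem & Hidden & Deterministic & Randomized\\
\midrule
ILP \citep{kitaoka} & $\theta^*$ & \multicolumn{2}{c}{$O(Ld^2(2C_g\sqrt d)^{d-1}\log(2C_gdL))$}\\
\midrule
LP, real matrix & $\theta^*$ & $\Theta(d^3\log(N/d))$ & $\Theta(d^2\log(N/d))$\\
ILP & $\theta^*$ & \multicolumn{2}{c}{$\Theta(d^3\log(d\Delta))$}\\
Mixed-integer program & $\theta^*$ & \multicolumn{2}{c}{unbounded}\\
LP, values observed & $\theta^*,A$ & \multicolumn{2}{c}{$\Theta(Nd^2\log(N/d))$}\\
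LP, values not observed & $\theta^*,A$ & \multicolumn{2}{c}{unbounded}\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{Organization}
Sections~\ref{sec:related} and~\ref{sec:setup} cover earlier work and the model.
Section~\ref{sec:method} presents the learner, and Section~\ref{sec:main} states its guarantee and the lower bound.
Sections~\ref{sec:ilp} and~\ref{sec:unknown} treat integer programs and unknown matrices.

\section{Related work}\label{sec:related}

\paragraph{Mistake bounds for finite classes: the classical line}
Majority voting learns a finite class with logarithmically many mistakes, and weighted voting tolerates noise \citep{littlestone,lw}.
A learner that must commit to a member of the class can imitate the vote at the cost of a Helly number \citep{chase,hlm}; centerpoints play the same role in optimization \citep{basu}.
That a fixed matrix admits only finitely many inequivalent objectives is the basis of the theory of secondary fans \citep{bfs,st}.
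Our upper bound combines these known ideas with a new rule for ties.
The main new point for a known matrix is that the Helly factor is really lost.

\citet{mt} learn halfspaces on $\{0,\dots,q\}^d$ by cutting planes with $O(d^2\log(dq))$ mistakes, and prove a lower bound $\Omega(d^2\log q)$.
We use both arguments for integer programs.
Their hard examples carry $\Theta(d\log q)$ bits each, whereas an edge direction of a linear program is named by $O(d\log(N/d))$ bits. Their lower bound therefore cannot give our cubic one.

\paragraph{Regret and mistakes in online inverse optimization}
The regret was reduced from $O(\sqrt T)$ \citep{barmann} to $O(d\log T)$ \citep{gollapudi}, then to $O(d)$ (by Dewasurendra, and efficiently by \citealp{cai}), and finally to $O(\sqrt d)$ \citep{sakaue,gupta,zhou}.
On the side of mistakes, \citet{oki} obtain $O(d\log d)$ for M-convex action sets.
The closest work is \citet{kitaoka}, from which we take the fixed-matrix model and the idea of replacing the true weight by a witness.
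That paper lists corrupted feedback as an open direction.

\paragraph{Unknown constraints}
\citet{jabbari} predict the solutions of a linear program with a known objective, fixed unknown constraints, and one known constraint that changes arbitrarily.
Their bound depends on the number of edges of the unknown polytope and on the bit precision, and they show that precision cannot be avoided in their model.
We show that it can be avoided when only the right-hand side changes.

\section{Problem setting}\label{sec:setup}

Let $d\ge2$, and let $A\in\R^{N\times d}$ have rows $a_1,\dots,a_N$.
A \emph{state} is a vector $b\in\R^N$ for which
\[
X(b):=\{x\in\R^d: Ax\le b\}
\]
is nonempty and bounded. We assume that states exist, so $A$ has rank $d$.
The agent's weight $\theta^*$ lies in a known convex set $\Theta\subseteq\R^d$.
Except in Section~\ref{sec:unknown}, the learner knows $A$.

In round $t$ the learner posts $\hat\theta^t\in\Theta$.
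The environment chooses a state $b^t$ and a vertex $\hat x^t$ maximizing $\ip{\hat\theta^t}{\cdot}$ over $X(b^t)$, called the \emph{proposal}.
The learner then sees $b^t$, $\hat x^t$ and the agent's action $x^t\in X(b^t)$.
As in \citet{kitaoka}, a guarantee must hold for every sequence of states and whichever maximizer is returned.

\paragraph{Performance criteria}
A round is a \emph{mistake} if $\hat x^t$ is not optimal for $\theta^*$. It is \emph{corrupted} if $x^t$ is not optimal for $\theta^*$.
We write $K$ and $C$ for the numbers of such rounds. The horizon is arbitrary.
Several results use the following condition, under which a mistake is the same as $\hat x^t\ne x^t$.

\begin{assumption}[Exact observations]\label{ass:exact}
In every round, $x^t$ is the unique maximizer of $\ip{\theta^*}{\cdot}$ over the feasible set.
\end{assumption}

Throughout, $\log$ is the natural logarithm and $H:=\binom N{d-1}$.
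Order expressions assume $N\ge4d$, so that $\log H=O(d\log(N/d))$.
Lower bounds in order notation hold for all $d$ above an absolute constant.

\section{Proposed method: weighted witnesses}\label{sec:method}

For $I\subseteq[N]$, let $\cN_I$ be the cone generated by $\{a_i:i\in I\}$.
By duality, a feasible point whose set of tight rows is $I$ is optimal for $\theta$ if and only if $\theta\in\cN_I$.
Call two weights \emph{equivalent} if they lie in the same cones $\cN_I$.
Equivalent weights have the same optimal solutions at every state.

\begin{lemma}\label{lem:classes}
There are at most $(3H)^d$ equivalence classes.
\end{lemma}

Let $P\subseteq\Theta$ contain one point of each class that meets $\Theta$. We call its elements \emph{witnesses}.
They need not have any margin. What we use is that there are few of them.

The \emph{signature} of two points $x,\hat x\in X(b)$ is the pair $\sigma=(I,\hat I)$ of their sets of tight rows.
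For each signature that can occur, fix one triple $(b,x,\hat x)$ realizing it, and put
\[
g_\sigma:=x-\hat x,\qquad
P^+_\sigma:=(P\cap\cN_I)\setminus\cN_{\hat I},\qquad
P^-_\sigma:=P\setminus\cN_I .
\]
The witnesses in $P_\sigma^-$ regard the action as suboptimal. Those in $P^+_\sigma$ regard the action as optimal and the proposal as a mistake.
The remaining witnesses see a tie.

\begin{definition}
Let $W$ assign a positive mass to each witness.
A signature $\sigma$ is \emph{heavy} if $W(P^+_\sigma)>(d+1)\,W(P^-_\sigma)$.
\end{definition}

\begin{lemma}\label{lem:center}
For every $W$ there is $\hat\theta(W)\in\Conv P$ such that $\ip{\hat\theta(W)}{g_\sigma}>0$ for all heavy $\sigma$.
\end{lemma}

\begin{algorithm}[ht]
\caption{Weighted witnesses}\label{alg:main}
\begin{algorithmic}[1]
\STATE $W(p)\leftarrow1$ for all $p\in P$
\FOR{$t=1,2,\dots$}
\STATE post $\hat\theta(W)$ and observe $b^t$, $\hat x^t$, $x^t$
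\IF{$\hat x^t\ne x^t$}
\STATE let $\sigma$ be the signature of $x^t,\hat x^t$
\STATE multiply $W$ by $1+\frac1{2d+2}$ on $P^+_\sigma$ and by $\frac12$ on $P^-_\sigma$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} changes nothing when $\hat x^t=x^t$, so it skips in the sense of \citet{kitaoka}.
When ties are possible, the learner cannot tell whether it has made a mistake, and an observation may refute almost no witnesses.
For this reason heaviness compares $P^+_\sigma$ with $P^-_\sigma$ and ignores the tied mass.

\section{Main results: the optimal number of mistakes}\label{sec:main}

\begin{theorem}[Upper bound]\label{thm:upper}
For every real matrix $A$, every convex $\Theta$, every $\theta^*\in\Theta$ and every sequence of rounds, Algorithm~\ref{alg:main} satisfies
\[
K\le(2d+3)\bigl(d\log(3H)+C\bigr)=O\bigl(d^3\log(N/d)+dC\bigr).
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
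For $N\ge4d$ there is an integer $N\times d$ matrix, with entries at most $N/d$ in absolute value, on which every deterministic learner can be forced to make
\begin{description}
\item[(i)] $\Omega(d^3\log(N/d))$ mistakes under Assumption~\ref{ass:exact};
\item[(ii)] $\Omega(dC)$ mistakes with at most $C$ corrupted rounds, for every $C$.
\end{description}
\end{theorem}

Hence the minimax number of mistakes is $\Theta(d^3\log(N/d)+dC)$.
The hidden weights in Theorem~\ref{thm:lower} are nonnegative, and the learner may post any vector.
After scaling, the theorem therefore covers both the unit ball and the probability simplex.

\paragraph{Idea of the lower bound}
By choosing which rows are tight, a state can compare the ratio of two coordinates of $\theta^*$ with any one of $(N/d)^{\Omega(d)}$ numbers.
Binary search for $\Omega(d)$ ratios then costs $\Omega(d^2\log(N/d))$ mistakes, which already uses up the information in $\theta^*$.
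To go further, we add to each comparison a slack made of other coordinates.
The learner has committed to a weight, so there is always a ratio for which this weight makes the slack small, and the environment tests that ratio.
When all searches have ended, the environment declares that the last pair of coordinates is far larger than the others.
The slack then explains all answers about the other pairs, and their searches start again.
This can be repeated $\Omega(d)$ times.

The extra factor $d$ disappears if the environment cannot foresee the posted weight.

\begin{proposition}[Randomized learners]\label{prop:random}
Suppose that Assumption~\ref{ass:exact} holds and that $\theta^*$ and the states are fixed in advance.
A randomized learner achieves $\mathbb E K\le d\log(3H)$.
On the matrix of Theorem~\ref{thm:lower}, every randomized learner has $\mathbb EK=\Omega(d^2\log(N/d))$ on some instance.
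\end{proposition}

\paragraph{Computational cost}
Algorithm~\ref{alg:main} stores exponentially many witnesses.
They can be sampled with an NP oracle, following \citet{bshouty}, and a general integer programming solver is such an oracle.

\begin{proposition}\label{prop:oracle}
Let $A$ be an integer matrix, let $\Theta=\R^d$ and $\rho\in(0,1)$, and suppose that Assumption~\ref{ass:exact} holds.
There is a randomized learner that satisfies $K\le(2d+2)\,d\log(3H)$ with probability at least $1-\rho$, also against an adaptive environment.
It updates only after mistakes. Given an NP oracle, each update takes time polynomial in the input length and $\log(1/\rho)$.
\end{proposition}

\section{Integer programming and the size of the entries}\label{sec:ilp}

We now let $A$ be an integer matrix with entries at most $\Delta\ge1$ in absolute value, and replace $X(b)$ by $X(b)\cap\Z^d$.
This is the class of linear inequality constraints in \citet{kitaoka}.

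\begin{theorem}\label{thm:ilp}
Suppose that Assumption~\ref{ass:exact} holds and that $\Theta$ is the unit ball.
\begin{description}
\item[(i)] The center-of-gravity method makes $O(d^3\log(d\Delta))$ mistakes, on integer programs and on linear programs.
\item[(ii)] For every integer $\Delta\ge1$ there is such a matrix with at most $3d$ rows whose integer programs force $\Omega(d^3\log(d\Delta))$ expected mistakes on every randomized learner, with a sequence fixed in advance.
\end{description}
\end{theorem}

Part (i) is the standard volume argument applied to the margin estimate of \citet{kitaoka}. Part (ii) shows that it cannot be improved.
For $N=4d$, linear programs thus cost $\Theta(d^3)$ mistakes however large the entries are, while integer programs cost $\Theta(d^3\log d)$ already with entries in $\{0,\pm1\}$.
The entries affect only the count of errors on the scale of rounding.

\begin{corollary}\label{cor:far}
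Let $\delta$ be the largest absolute value of a minor of $A$ of order $d-1$.
For integer programs under Assumption~\ref{ass:exact}, a deterministic learner satisfies $\|\hat x^t-x^t\|_\infty<d\delta$ in all but $O(d^3\log(N/d))$ rounds.
\end{corollary}

\begin{remark}[Mixed-integer programs]
For $\lambda\in\Z$, $y\in\R$ and $r\in[0,1]$, the constraints $0\le\lambda\le1$, $0\le y\le r$ and $r-1\le y-\lambda\le0$ leave exactly the points $(0,0)$ and $(1,r)$.
An agent with weight proportional to $(\tau,-1)$ reveals only whether $\tau>r$.
By binary search (Lemma~\ref{lem:search}), no finite mistake bound exists.
\end{remark}

\section{Finite mistakes with an unknown constraint matrix}\label{sec:unknown}

In this section the learner knows only $d$ and $N$.
In each round it sees $b^t$ and predicts a point $\hat x^t\in\R^d$.
It then sees the optimal solution $x^t$ of the linear program and the value $\ip{\theta^*}{x^t}$.
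A mistake is a round with $\hat x^t\ne x^t$.
A known objective with unknown constraints is a special case, since the value can then be computed.

\begin{assumption}[Nondegenerate objective]\label{ass:nondeg}
$\theta^*$ is not a nonnegative combination of fewer than $d$ rows of $A$.
\end{assumption}

For each $A$ this holds for almost every $\theta^*$, and it makes the optimum unique at every state.
Nothing is assumed about the right-hand sides.
The maps $b\mapsto x$ now form a continuum, so it is not evident that any finite bound exists.

\begin{theorem}\label{thm:unknown}
Under Assumption~\ref{ass:nondeg}, the following hold.
\begin{description}
\item[(i)] For all real $A$ and $\theta^*$, one deterministic learner satisfies
\[
K\le4(N+1)d\,\log\Bigl(16e\,d(N+1)\tbinom{N+1}d\Bigr)=O\bigl(Nd^2\log(N/d)\bigr).
\]
\item[(ii)] For $N\ge 4d$, every randomized learner has $\mathbb EK=\Omega(Nd^2\log(N/d))$ on some instance, even if it knows $\theta^*$.
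\item[(iii)] If the values are not revealed, no learner has a finite bound on $\mathbb EK$, already for $d=2$ and $N=4$.
\end{description}
\end{theorem}

The learner in (i) guesses which bases are dual feasible, and collects the linear equations that tight rows satisfy.
It never needs to test whether a point is feasible.
By weak duality, the basic solution of a dual feasible basis can only overestimate the optimal value. The learner therefore predicts the \emph{worst} such solution that it is able to compute.

\section{Conclusion}

When only the right-hand side of a linear program changes, its solutions can be learned exactly with a number of mistakes that depends only on the shape of the matrix.
We determined this number for known and unknown matrices, and showed that integer variables bring the size of the entries back.
Two questions remain.
\begin{itemize}
\item \textbf{Running time.}
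We do not know whether the oracle in Proposition~\ref{prop:oracle} can be removed while the number of mistakes stays polynomial in $d$ and $N$ alone.
\item \textbf{Few constraints.}
The explicit bound of Theorem~\ref{thm:upper} holds for all $N$, and it improves when $N-d$ is much smaller than $d$. Our lower bounds do not cover that range.
\end{itemize}

\appendix

\section{Auxiliary results: circuits and binary search}

For any $d-1$ linearly independent rows of $A$, the vector $z$ of their signed maximal minors is nonzero and orthogonal to them.
We call $z$ and $-z$ \emph{circuits}. Up to sign there are at most $H$ circuits.
The following decomposition is standard \citep[cf.][]{cook}.

\begin{lemma}\label{lem:conformal}
Let $x,\hat x\in X(b)$ be distinct.
Then $x-\hat x=\sum_{i=1}^m\beta_iz_i$ with $m\le d$, $\beta_i>0$ and circuits $z_i$, such that $\hat x+y$ and $x-y$ lie in $X(b)$ whenever $y=\sum_i\beta_i'z_i$ with $0\le\beta_i'\le\beta_i$.
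\end{lemma}

\begin{proof}
Let $g=x-\hat x$. Consider the vectors $y$ for which each $\ip{a_j}y$ is zero or has the sign of $\ip{a_j}g$.
They form a polyhedral cone, which is pointed because $A$ has rank $d$. Its extreme rays are spanned by circuits.
Carath\'eodory's theorem gives the decomposition.
For $y$ as in the statement, $\ip{a_j}y$ lies between $0$ and $\ip{a_j}g$.
So $\ip{a_j}{\hat x+y}$ and $\ip{a_j}{x-y}$ both lie between $\ip{a_j}{\hat x}$ and $\ip{a_j}x$.
\end{proof}

\begin{lemma}[Binary search]\label{lem:search}
Consider instances indexed by $\tau\in\{\frac12,\frac32,\dots,2^h-\frac12\}^m$.
Suppose that for each $j\in[m]$ and each integer $0<r<2^h$ there is a state whose feedback depends on $\tau$ only through whether $\tau_j>r$, with a different unique optimal action in the two cases.
Then every randomized learner has $\mathbb EK\ge mh/2$ for some $\tau$ and some fixed sequence of states.
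\end{lemma}

\begin{proof}
Draw $\tau$ uniformly and present the states of a binary search for each $\tau_j$ in turn. The sequence is a function of $\tau$.
In each of the $mh$ rounds, given the past and the current state, the two actions are equally likely.
So the learner errs with probability at least $1/2$. Fix a value of $\tau$ that attains at least the average.
\end{proof}

\section{Analysis of the proposed method (proof of Theorem~\ref{thm:upper})}

\begin{proof}[Proof of Lemma~\ref{lem:classes}]
Let $B$ index $d$ linearly independent rows.
The coefficients of $\theta$ in the basis $(a_i)_{i\in B}$ are fixed nonzero multiples of $\ip\theta z$, where $z$ runs over the circuits obtained by omitting one row of $B$.
In particular the circuits span $\R^d$.
By Carath\'eodory's theorem, $\theta\in\cN_I$ if and only if, for some $B$, these coefficients are nonnegative and vanish outside $I$.
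So the signs of $\ip\theta z$ over all circuits determine the class of $\theta$.

Given $\theta$, consider the polyhedron of all $p$ with $\ip pz\ge1$ for the circuits with $\ip\theta z>0$, and $\ip pz=0$ for those with $\ip\theta z=0$.
It contains a multiple of $\theta$ and no line, so it has a vertex $p$, which is equivalent to $\theta$.
This vertex is the unique solution of a system
\begin{equation}\label{eq:name}
\ip p{z_i}=\varepsilon_i\qquad(i=1,\dots,d),
\end{equation}
where $\varepsilon_i\in\{0,\pm1\}$ and each $z_i$ is the vector of minors of a set of $d-1$ rows.
There are at most $(3H)^d$ such systems.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
The definitions give two implications for $p\in P$:
\begin{equation}\label{eq:signs}
p\in P^+_\sigma\ \Rightarrow\ \ip p{g_\sigma}>0,
\qquad\qquad
\ip p{g_\sigma}<0\ \Rightarrow\ p\in P^-_\sigma .
\end{equation}
Let $G$ be the finite set of vectors $g_\sigma$ with $\sigma$ heavy. We may assume $G\ne\emptyset$.
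If the lemma fails, the minimax theorem gives $\bar g\in\Conv G$ with $\ip p{\bar g}\le0$ for all $p\in P$.
Write $\bar g$ as a combination, with positive coefficients, of $g_{\sigma_1},\dots,g_{\sigma_m}$, where $m\le d+1$ and all $\sigma_j$ are heavy.
Number them so that $W(P^-_{\sigma_1})$ is largest.

Let $p\in P^+_{\sigma_1}$. Then $\ip p{g_{\sigma_1}}>0$, so $\ip p{g_{\sigma_j}}<0$ for some $j$, and $p\in P^-_{\sigma_j}$ by \eqref{eq:signs}. Therefore
\[
W(P^+_{\sigma_1})\le\sum_{j=1}^mW(P^-_{\sigma_j})\le(d+1)\,W(P^-_{\sigma_1}).
\]
This contradicts the heaviness of $\sigma_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1.} (The total mass does not grow.)
Let $\sigma=(I,\hat I)$ be the observed signature.
The proposal is optimal for the posted weight, so $\hat\theta^t\in\cN_{\hat I}$.
Hence, in the triple fixed for $\sigma$, the point $\hat x$ is also optimal for $\hat\theta^t$, and $\ip{\hat\theta^t}{g_\sigma}\le0$.
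By Lemma~\ref{lem:center}, $\sigma$ is not heavy. An update thus changes the total mass by
\[
\frac{W(P^+_\sigma)}{2d+2}-\frac{W(P^-_\sigma)}2\le0 .
\]

\textbf{Step 2.} (The mass of the true class grows.)
Let $\bar\theta\in P$ be equivalent to $\theta^*$.
In an uncorrupted round $\bar\theta\notin P^-_\sigma$.
If such a round is a mistake, then $\hat x^t\ne x^t$ and $\bar\theta\in P^+_\sigma$.
There are at least $K-C$ rounds of this kind, so by Step 1
\[
\Bigl(1+\frac1{2d+2}\Bigr)^{K-C}2^{-C}\le W(\bar\theta)\le|P|\le(3H)^d .
\]
Since $\log(1+\frac1{2d+2})\ge\frac1{2d+3}$, we get $K\le C+(2d+3)(d\log(3H)+C\log2)$.
The theorem follows from $1+(2d+3)\log2\le2d+3$.
\end{proof}

\section{The lower bound for linear programs (proof of Theorem~\ref{thm:lower})}\label{app:lower}

We describe a matrix by a list of linear forms. Each form contributes two rows, itself and its negative, so a state prescribes a lower and an upper bound for each form.
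To \emph{impose} a form is to set both bounds to zero.
Forms that are not mentioned receive bounds wide enough to be redundant.
Rows may be repeated to bring their number up to $N$.
We write $[0,z]$ for the segment from $0$ to $z$. Put
\[
n:=\lfloor d/20\rfloor,\qquad k:=\lfloor N/d\rfloor\ge4,\qquad q:=k^n-1,\qquad h:=\Bigl\lfloor\log_2\frac q{4n}\Bigr\rfloor .
\]
For $n\ge7$ we have
\begin{equation}\label{eq:h}
h\ge n\log_2k-\log_2(16n)\ge\tfrac12n\log_2k=\Omega(d\log(N/d)).
\end{equation}
Write points of $\R^d$ as $(y,\xi)$ with $y\in\R^{2n}$.

\begin{lemma}\label{lem:matrix}
There are nonzero vectors $\xi_0,\dots,\xi_q$ and an integer matrix $A_0$, with at most $4N/5$ rows and entries at most $k$ in absolute value, with the following property.
For every integer $0\le r\le q$ and every $y\in\{0,\pm1,\pm r\}^{2n}$, both $[0,(y,\xi_r)]$ and $[0,(y,-\xi_r)]$ are feasible sets of $A_0$.
\end{lemma}

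\begin{proof}
Name $n+1$ coordinates of $\xi$ as $\lambda,\mu_1,\dots,\mu_n$, and put $\mu_0:=0$. The forms are
\begin{itemize}
\item $\lambda$, and each of the $d-3n-1$ unnamed coordinates of $\xi$;
\item $\mu_i-k\mu_{i-1}-c\lambda$ for $i\in[n]$ and $c\in\{0,\dots,k-1\}$;
\item $y_j$, $y_j\pm\lambda$ and $y_j\pm\mu_n$ for $j\in[2n]$.
\end{itemize}
The number of rows is $2d+2(k+7)n\le2.7d+0.1N\le4N/5$.

Require $0\le\lambda\le1$ and impose the unnamed coordinates.
For each $i$, impose the form whose $c$ is the $i$-th of the $n$ base-$k$ digits of $r$, most significant first.
Then $\xi=\lambda\xi_r$ for a vector $\xi_r$ that depends only on $r$, and $\mu_n=r\lambda$.
Imposing one of the five forms of each $y_j$ gives $[0,(y,\xi_r)]$.
The rows are closed under negation, so $-[0,(-y,\xi_r)]=[0,(y,-\xi_r)]$ is a feasible set too.
\end{proof}

Write weights as $\theta=(\alpha,v,\eta)$, where $(\alpha,v)\in\R^n\times\R^n$ is paired with $y$ and $\eta$ with $\xi$.
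A \emph{test} is a linear form $f(\alpha,v)$ whose coefficients lie in $\{0,\pm1,\pm r\}$ for some integer $0\le r\le q$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use $A_0$ and choose $\theta^*$ after the last round.
Since the learner is deterministic, the resulting weight and sequence could have been fixed in advance.

\textbf{Step 1.} (Playing a test.)
Suppose that the posted weight $\hat\theta=(\hat\alpha,\hat v,\hat\eta)$ satisfies $f(\hat\alpha,\hat v)\le0$, and let $y$ be the coefficient vector of $f$.
The inner products of $\hat\theta$ with $(y,\xi_r)$ and $(y,-\xi_r)$ have average $f(\hat\alpha,\hat v)$.
So one of these two vectors, say $z$, has $\ip{\hat\theta}z\le0$.
To \emph{play} $f$ is to present the feasible set $[0,z]$ with proposal $0$ and action $z$.
If $\theta^*=(\alpha^*,v^*,0)$ satisfies $f(\alpha^*,v^*)>0$, then $z$ is the unique optimum and the round is a mistake.

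\textbf{Step 2.} (The strategy for (i).)
There are $n$ phases, and each phase retires one index in $[n]$.
At the start of a phase, let $U$ be the set of all indices not yet retired.
Give each $j\in U$ a fresh interval $[0,\,2n(2^{h+1}-1)]\subseteq[0,q]$.

In each round, choose $j\in U$ with the largest $\hat\alpha_j$.
Let $c$ be the midpoint of its interval, let $u:=|U|-1<n$, and put
\[
f^+:=v_j-(c+u)\alpha_j+\sum_{i\in U\setminus\{j\}}\alpha_i,
\qquad
f^-:=-v_j+(c-u)\alpha_j+\sum_{i\in U\setminus\{j\}}\alpha_i .
\]
At the posted weight,
\[
f^++f^-=2\sum_{i\in U\setminus\{j\}}(\hat\alpha_i-\hat\alpha_j)\le0,
\]
so one of the two can be played.
If $f^+$ is played, raise the left end of the interval of $j$ to $c+n$.
If $f^-$ is played, lower its right end to $c-n$.
Once $j$ has been chosen $h$ times in this phase, remove it from $U$.

Each choice of $j$ turns the length $2n(2^{i+1}-1)$, where $i\ge1$, into $2n(2^i-1)$.
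Hence the intervals stay nonempty, and $c\pm u$ are integers inside the current interval. So $f^+$ and $f^-$ are tests.

Phase $s$ ends when $U$ is empty.
Retire the index $j_s$ that left $U$ last, and let $\tau_s$ be any point of its final interval.
Phase $s$ has $h(n-s+1)$ rounds, so there are $hn(n+1)/2$ rounds in total.

\textbf{Step 3.} (One weight satisfies all played tests.)
Let $\varepsilon:=1/(2q)$ and define
\[
\alpha^*_{j_s}:=\varepsilon^s,\qquad v^*_{j_s}:=\tau_s\varepsilon^s\qquad(s=1,\dots,n).
\]
Consider a test played in phase $s$ for the index $j$, evaluated at $(\alpha^*,v^*)$.

Suppose first that $j=j_s$.
If the test is $f^+$, then $\tau_s\ge c+n>c+u$. If it is $f^-$, then $\tau_s\le c-n<c-u$.
In both cases the first two terms have a positive total, and the remaining sum is nonnegative.

Suppose next that $j\ne j_s$. Then $j=j_{s'}$ for some $s'>s$.
Both $\tau_{s'}$ and $c\pm u$ lie in $[0,q]$, so the first two terms total at least $-q\varepsilon^{s+1}=-\varepsilon^s/2$.
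The index $j_s$ belongs to $U$ in every round of phase $s$, so the remaining sum is at least $\varepsilon^s$.

Thus every played test is positive, and every round is a mistake.
By \eqref{eq:h}, $K\ge\frac14n^3\log_2k$, which proves (i).

\textbf{Step 4.} (Corruptions.)
The tests $f_j:=\sum_{i\ne j}\alpha_i-(n-1)\alpha_j$, $j\in[n]$, sum to zero, so one of them can always be played.
After $nC$ rounds, some $f_{j^*}$ has been played at most $C$ times.
Let $\theta^*$ have $\alpha^*_{j^*}=1$ and all other entries zero.
Every other test takes the value $1$ there.
Hence at most $C$ rounds are corrupted, and at least $(n-1)C$ rounds are mistakes.
\end{proof}

\section{Randomized learners (proofs of Propositions~\ref{prop:random} and~\ref{prop:oracle})}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Let $P_t$ be the set of witnesses for which every action before round $t$ was the unique optimum.
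It contains the witness equivalent to $\theta^*$ and does not depend on the learner's coins.
In each round, post a fresh uniform element of $P_t$.
There is no mistake if this element lies in $P_{t+1}$. Therefore
\[
\mathbb EK\le\sum_t\Bigl(1-\frac{|P_{t+1}|}{|P_t|}\Bigr)\le\sum_t\log\frac{|P_t|}{|P_{t+1}|}\le\log|P|\le d\log(3H).
\]
For the lower bound, use $A_0$ with $\alpha^*=(1,\dots,1)$, $v^*=\tau$ and $\eta^*=0$.
The segment belonging to the test $v_j-r\alpha_j$ reveals exactly whether $\tau_j>r$.
Lemma~\ref{lem:search} gives $\mathbb EK\ge nh/2$, and \eqref{eq:h} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
The learner keeps a list of circuits that are positive on $\theta^*$.
Let $\Omega$ be the set of nonsingular systems \eqref{eq:name} whose solution $p$ is positive on every listed circuit.
Then $|\Omega|\le(3H)^d$, and $\Omega\neq\emptyset$ by the proof of Lemma~\ref{lem:classes}.
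The systems have descriptions of polynomial length, and membership in $\Omega$ can be checked in polynomial time.
With an NP oracle, such a set can be sampled uniformly in polynomial time, with any prescribed exponentially small probability of failure \citep{bgp}.

At the start and after each mistake, draw $m$ independent samples.
Call a circuit $z$ \emph{likely} if $\ip pz>0$ for more than a fraction $d/(d+1)$ of them.
Any $d+1$ likely circuits are all positive on some one sample.
By Helly's theorem, the inequalities $\ip\theta z\ge1$ for likely $z$ have a common solution.
They have polynomial encoding length, and finding a violated one is an NP search problem.
So the ellipsoid method finds a solution $\hat\theta$ in polynomial time with the oracle \citep{gls}.
Post $\hat\theta$ until the next mistake.

After a mistake, compute a circuit $z$ that spans an extreme ray of the cone in the proof of Lemma~\ref{lem:conformal}, and add it to the list.
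Small steps from $\hat x^t$ along $z$ and from $x^t$ along $-z$ are feasible, so $\ip{\hat\theta}z\le0<\ip{\theta^*}z$.
In particular $z$ is not likely.
By Hoeffding's inequality and a union bound over all circuits, $z$ then removes at least a fraction $1/(2d+2)$ of $\Omega$, except with probability $2H\exp(-m/(2(d+1)^2))$.
This can happen at most $K_0:=(2d+2)\,d\log(3H)$ times.
A choice $m=O(d^2\log(HK_0/\rho))$ keeps the total failure probability below $\rho$.
\end{proof}

\section{Proofs for integer programs}

We use two known facts.
First, a closed halfspace whose interior misses the centroid of a convex body contains at most a fraction $1-1/e$ of its volume \citep{grunbaum}.
Second, let $S\subset\Z^d$ be finite and nonempty, with $0\notin\Conv S$ and $\sqrt d\,\|z\|_\infty\le R$ on $S$. Then $\Conv S$ has distance at least $(2R)^{-(d-1)}$ from the origin \citep[the lemma on lattice polytopes]{kitaoka}.

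\begin{proof}[Proof of Theorem~\ref{thm:ilp}(i)]
The method starts with the unit ball and posts the centroid of the current body.
After a mistake, it intersects the body with $\{\theta:\ip\theta g\ge0\}$, where $g=x^t-\hat x^t$.
Since $\ip{\hat\theta^t}g\le0$, this multiplies the volume by at most $1-1/e$.

Circuits are integer vectors with entries at most $\delta\le(\sqrt d\Delta)^{d-1}$ in absolute value, by Hadamard's inequality. Put
\[
S:=\{z\in\Z^d:\|z\|_\infty\le d\delta,\ \ip{\theta^*}z>0\},\qquad R:=d^{3/2}\delta .
\]
We claim that every such $g$ is a positive combination of elements of $S$.
Write $g=\sum_i\beta_iz_i$ as in Lemma~\ref{lem:conformal}.
For a linear program, $x^t-\beta_iz_i$ is feasible, so $z_i\in S$ by uniqueness of the optimum.
For an integer program, split $g$ into $\lfloor\beta_i\rfloor$ copies of each $z_i$ and the integer remainder $\sum_i(\beta_i-\lfloor\beta_i\rfloor)z_i$.
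For each nonzero piece $y$, the point $x^t-y$ is feasible and integral, so $y\in S$. This proves the claim.

If $K>0$, then $S\ne\emptyset$.
Let $\bar\theta$ be the unit vector towards the point of $\Conv S$ nearest to the origin.
Then $\ip{\bar\theta}z\ge(2R)^{-(d-1)}$ and $\|z\|_2\le R$ for all $z\in S$.
So the ball of radius $(2R)^{-d}$ around $\bar\theta/2$ lies in the unit ball and survives every cut.
Hence $(1-1/e)^K\ge(2R)^{-d^2}$, and $K\le3d^2\log(2R)=O(d^3\log(d\Delta))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ilp}(ii)]
We describe the matrix by forms as in Appendix~\ref{app:lower}, with new values of $n$, $q$ and $h$.

\textbf{Step 1.} (A large multiplier from small entries.)
Growth of order $d^{\Omega(d)}$ from unit coefficients goes back to \citet{hastad}. We use a short construction that keeps all variables integral.
Take a prime $\pi\in[\sqrt d/8,\sqrt d/4]$, and number the points of the affine plane $\mathbb F_\pi^2$ by $1,\dots,\pi^2$.
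Introduce a variable $u_s$ for each point, a variable $w_\ell$ for each line, and a variable $w_0$.
Require $0\le u_1\le1$ and
\[
w_0=\sum_su_s,\qquad w_\ell=\sum_{s\in\ell}u_s,\qquad
u_{s+1}=\Delta\Bigl(\sum_{\ell\ni s}w_\ell-w_0\Bigr)\quad(s<\pi^2).
\]
The $\pi+1$ lines through $s$ cover every other point once. Given the first two groups of equations, the third therefore says that $u_{s+1}=\Delta\pi u_s$.
So there are exactly two integer solutions, one for each $u_1\in\{0,1\}$.
The last variable $\bar u:=u_{\pi^2}$ equals $qu_1$, where $q:=(\Delta\pi)^{\pi^2-1}$.
This step uses $2\pi^2+\pi+1\le d/2$ variables and equally many forms.

\textbf{Step 2.} (Arbitrary two-point sets.)
Let $n:=\lfloor d/4\rfloor$, and add variables $y_1,\dots,y_n,y'_1,\dots,y_n'$.
For any one of them, say $y$, and any integer $0\le c\le q$, the bounds
\[
0\le y\le c,\qquad c-q\le y-\bar u\le0
\]
force $y=cu_1$. Fix the unused variables at zero.
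There are $d+2n$ forms in total, hence at most $3d$ rows.

\textbf{Step 3.} (Binary search, as in \citealp{mt}.)
Up to scaling, give $y_i$ the weight $-q^{i-1}$, give $y_j'$ the weight $\tau_j$, and give all other variables the weight zero.
For $j\in[n]$ and an integer $0\le r<q^n$, force $(y_i)$ to be $u_1$ times the base-$q$ digits of $r$. Force $y'_j=u_1$ and $y'_i=0$ for $i\ne j$.
The two feasible points then have the values $0$ and $\tau_j-r$.
Lemma~\ref{lem:search} applies with $m=n$ and $h=\lfloor n\log_2q\rfloor$, and gives $\mathbb EK=\Omega(n^2\log q)=\Omega(d^3\log(d\Delta))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:far}]
Run Algorithm~\ref{alg:main} for the matrix with the $2N$ rows $\pm a_i$, and ignore the rounds with $\|x^t-\hat x^t\|_\infty<d\delta$.
In any other round, the decomposition of Lemma~\ref{lem:conformal} has some $\beta_i\ge1$.
Then $\hat x^t+z_i$ and $x^t-z_i$ are feasible integer points, so $\ip{\hat\theta^t}{z_i}\le0<\ip{\theta^*}{z_i}$.
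Requiring each $\ip{a_j}x$ to lie between $0$ and $\ip{a_j}{z_i}$ defines the segment $[0,z_i]$.
Pass this linear program to the algorithm, with proposal $0$ and action $z_i$.
It is an uncorrupted mistake, so Theorem~\ref{thm:upper} bounds the number of such rounds.
\end{proof}

\section{Analysis for an unknown matrix (proof of Theorem~\ref{thm:unknown})}

\begin{proof}[Proof of (i)]
Put $a_0:=\theta^*$ and $b_0^t:=\ip{\theta^*}{x^t}$.

\textbf{Step 1.} (Counting types, as in \citealp{gp}.)
The \emph{type} of $(A,\theta^*)$ is the family $\cB$ of all $B\subseteq[N]$ for which $(a_i)_{i\in B}$ is a basis in which $\theta^*$ has positive coefficients.
By Cramer's rule, the type is determined by the signs of the $m=\binom{N+1}d$ maximal minors of the matrix with rows $a_0,\dots,a_N$.
These are polynomials of degree $d$ in $\ell=(N+1)d$ variables.
For $m\ge\ell$, such polynomials have at most $(8edm/\ell)^\ell$ sign patterns in $\{-,0,+\}^m$ \citep{warren,gj}. For $m<\ell$ they have at most $3^m$.
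In both cases there are at most $(8edm)^\ell$ types.

\textbf{Step 2.} (Experts.)
An \emph{expert} consists of a type $\cB$ and linear subspaces $V_0,\dots,V_N\subseteq\R^{d+1}$.
It is \emph{sound} if $\cB$ is the true type and $\ip{a_i}x=\beta$ holds for all $i$ and all $(x,\beta)\in V_i$.
A \emph{candidate} of the expert at the state $b$ is a pair $(x,\beta)\in V_0$ such that, for some $B\in\cB$, we have $(x,b_i)\in V_i$ for all $i\in B$.
If there is a unique candidate with the least $\beta$, the expert predicts its $x$. Otherwise it predicts $0$.

We claim that if a sound expert errs in round $t$, then some $i\in\{0,\dots,N\}$ satisfies
\begin{equation}\label{eq:new}
\ip{a_i}{x^t}=b_i^t\qquad\text{and}\qquad(x^t,b^t_i)\notin V_i .
\end{equation}
Suppose that no $i$ does.
By duality and Carath\'eodory's theorem, $\theta^*$ is a positive combination of linearly independent rows that are tight at $x^t$.
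By Assumption~\ref{ass:nondeg} there are $d$ of them, so they form a member of $\cB$.
Hence $(x^t,b_0^t)$ is a candidate.
Let $(x,\beta)$ be any candidate, with basis $B$, and write $\theta^*=\sum_{i\in B}\nu_ia_i$ with all $\nu_i>0$.
Soundness and the feasibility of $x^t$ give
\[
\beta=\ip{\theta^*}x=\sum_{i\in B}\nu_ib_i^t\ \ge\ \sum_{i\in B}\nu_i\ip{a_i}{x^t}=b_0^t .
\]
Equality forces $\ip{a_i}{x^t}=b_i^t=\ip{a_i}x$ for all $i\in B$, and then $x=x^t$.
So the expert predicts $x^t$, which proves the claim.

\textbf{Step 3.} (Guessing the tight row.)
The learner does not know the index in \eqref{eq:new}, so it branches, in the manner of \citet{auer}.
It starts with one expert of mass $1$ for each type, with all $V_i=\{0\}$.
It predicts a point supported by the largest total mass.
After a mistake, it replaces each erring expert by $N+1$ children.
Child $i$ enlarges $V_i$ to the span of $V_i$ and $(x^t,b_i^t)$, and receives a fraction $1/(2N+2)$ of the parent's mass.

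At a mistake, the erring experts hold at least half of the mass, and they lose half of what they hold.
So the total mass is multiplied by at most $3/4$.
By Step 2, an erring sound expert has a sound child for which $\sum_i\dim V_i$ is larger by one.
For a sound expert this sum is at most $(N+1)d=\ell$.
Hence there is always a sound expert of mass at least $(2N+2)^{-\ell}$, and
\[
(2N+2)^{-\ell}\le(3/4)^K(8edm)^\ell .
\]
Since $1/\log(4/3)<4$, this is the stated bound.
\end{proof}

\begin{proof}[Proof of (ii)]
Take $A_0$, $n$ and $h$ from Appendix~\ref{app:lower}.
Append $\lfloor N/5\rfloor$ hidden rows $a^{(i)}=(\alpha,v,\eta)$ with $\alpha=(1,\dots,1)$, $v=(\tau_{i1},\dots,\tau_{in})$ and $\eta=0$, where $\tau_{ij}\in\{\frac12,\dots,2^h-\frac12\}$.
Let $z_{jr}=(y,\xi_r)$, where $y$ is the coefficient vector of the test $v_j-r\alpha_j$. Then $\ip{a^{(i)}}{z_{jr}}=\tau_{ij}-r\ne0$.
There are finitely many matrices and finitely many vectors $z_{jr}$.
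So one $\theta^*$ satisfies Assumption~\ref{ass:nondeg} for all of these matrices and is orthogonal to none of these vectors.

Given $i$, $j$ and $r$, choose $z=\pm z_{jr}$ with $\ip{\theta^*}z>0$, and let the rows of $A_0$ define $[0,z]$.
Give $a^{(i)}$ the right-hand side $0$. Give the other hidden rows right-hand sides that are redundant for all parameter values.
The optimum is $z$ if $\ip{a^{(i)}}z<0$, and $0$ otherwise.
Lemma~\ref{lem:search} gives $\mathbb EK\ge\lfloor N/5\rfloor nh/2=\Omega(Nd^2\log(N/d))$.
\end{proof}

\begin{proof}[Proof of (iii)]
For $\tau\in\{\frac12,\dots,2^h-\frac12\}$ and an integer $r\ge1$, maximize $x_1+\tau x_2$ subject to
\[
x_1\ge0,\qquad x_2\ge0,\qquad x_1+(\tau+\tfrac14)x_2\le r,\qquad \frac{x_1}{\tau-\frac14}+x_2\le1 .
\]
The objective is parallel to no row, so Assumption~\ref{ass:nondeg} holds.
Together with nonnegativity, the third constraint bounds the objective by $r$, and the fourth bounds it by $\tau$.
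If $r<\tau$, then $(r,0)$ is feasible and therefore optimal.
If $r>\tau$, then $(0,1)$ is feasible and therefore optimal.
The solution thus reveals only whether $\tau>r$.
Lemma~\ref{lem:search} gives $\mathbb EK\ge h/2$, and $h$ is arbitrary.
\end{proof}

\end{document}
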